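# Ill Conditioning and a Variable Metric Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove lower bounds for the Broyden–Fletcher–Goldfarb–Shanno (BFGS) method on a linear objective plus an exact penalty for one smooth convex constraint, whose Hessian is comparable to a fixed positive semidefinite matrix. Let $a$ be the ratio of the two slopes across the ridge at the minimizer, and let $c_1>0$ be the Armijo parameter. From a strictly feasible start, unless its first step lands near the minimizer, the method needs $\Omega(c_1a)$ further iterations to halve its distance from the minimizer, measured in the seminorm of that matrix. This holds in every dimension, for every initial matrix and every choice of Armijo–Wolfe steps. We then bend the ridge in a two-variable example of Lewis and Zhang, whose experiments (with a straight ridge and $c_1=0$) indicated a cost logarithmic in $a$. For large $a$ and most starting points, no line search gives a linear rate better than $1-O(1/(c_1a))$. For $c_1\le 1/20$, suitable steps and a rescaled initial matrix attain this order. On the straight ridge, the bound fails.

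**Keywords** BFGS · Nonsmooth · Line search · Exact penalty · Condition number · Lower bound

**Mathematics Subject Classification** 90C30 · 90C53 · 65K05

## 1 Introduction

We ask how the speed of the BFGS method depends on the conditioning of a nonsmooth convex function. For smooth convex functions, convergence goes back to Powell [1]. For nonsmooth functions, Lewis and Overton [2] reported linear convergence across a wide range of experiments. Theory has concentrated on whether the method succeeds at all. It cannot stall on a maximum of two affine functions [3,4], and it converges on the Euclidean norm [5]. Recently Xie [6] proved convergence for a class that includes $u^2+|v|$, and also found a convex polyhedral function on which the method fails.

Our starting point is the study by Lewis and Zhang [3] of the function
$$u^2+\max\{v,-av\}. \tag{1}$$
They treat the slope ratio $a$ as a measure of conditioning. They exhibit an exact-line-search sequence whose rate per iteration is bounded away from one, uniformly in $a$. For a bisection line search with Armijo parameter $c_1=0$, they fit a formula to the observed rates, according to which the number of function evaluations per digit grows like $\log a$. They close by asking for condition numbers that control the rate of convergence.

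We show that, for fixed $c_1>0$, no such mild dependence extends to curved ridges. Replacing $v$ by $v-u^2$ in (1) gives
$$\max\{v,\ (1+a)u^2-av\}. \tag{2}$$
This function is still convex. It has the same minimizer as (1), the same subdifferential there, and the same values along the ridge. Nonetheless, for large $a$ and most starting points, every Armijo–Wolfe line search needs $\Omega(c_1a)$ iterations per digit. For $c_1\le1/20$, this order is attained if we may choose the steps and rescale the initial matrix (Theorem 4.1).

Function (2) is an exact penalty function for minimizing $v$ subject to $v\ge u^2$, and the slowdown is a general feature of such functions. Consider a linear objective, one convex constraint whose Hessian is comparable to a fixed matrix, and a strictly feasible start. Theorem 3.1 bounds the length of the path that follows the first step. The bound is explicit, and involves neither the dimension, nor the initial matrix, nor the Wolfe parameter. Since BFGS matrices are used with exact penalties in practice [7], the dependence on the penalty parameter has independent interest, although we treat only the unmodified method.

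The closest lower bound that we know is due to Chen [8]. It concerns semi-algebraic functions on $\mathbb R^4$, built around an attracting orbit, that share several local measures of conditioning. For one line search, the identity as initial matrix, and an open set of starting points, their BFGS rates tend to one. Our functions are convex and are fixed without reference to any orbit. Our bounds cover all initial matrices and all Armijo–Wolfe line searches, and they identify the order of growth in a condition number.

Two ingredients have precedents. That a curved constraint shortens steps on a nonsmooth merit function is familiar from the Maratos effect [9, Sect. 15.5], and Asl and Overton [10] showed how the Armijo condition can trap the gradient method near a ridge. Such reasoning controls only the steps that start on the steep side of our ridge. On the other side the function is linear, and the line search would accept a step straight to the minimizer. Our main task is to prove that the BFGS update does not supply such a direction. For this we use the second ingredient, a reference-point identity of Xie [6, Lemma 2], which served there to prove convergence.

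Section 2 fixes notation. Section 3 proves the lower bound in all dimensions. Section 4 finds the order of the best linear rate for function (2), and Sect. 5 shows that the lower bound fails for function (1).

## 2 Line-Search BFGS Method

Fix $0<c_1<c_2<1$ and a convex function $f:\mathbb R^n\to\mathbb R$. A *BFGS sequence* consists of points $x_0,x_1,\dots$ at which $f$ is differentiable, with values $f_k$ and nonzero gradients $g_k$, generated as follows from a positive definite matrix $H_0$.

**Algorithm (Line-search BFGS)** For $k=0,1,2,\dots$, choose $\alpha_k>0$ so that $s_k=-\alpha_kH_kg_k$ and $x_{k+1}=x_k+s_k$ satisfy
$$f_{k+1}\le f_k+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k.$$
Then set $y_k=g_{k+1}-g_k$ and
$$V_k=I-\frac{s_ky_k^T}{s_k^Ty_k},\qquad H_{k+1}=V_kH_kV_k^T+\frac{s_ks_k^T}{s_k^Ty_k}. \tag{3}$$

The rule for choosing $\alpha_k$ is arbitrary, and may use complete knowledge of $f$. A lower bound on iterations is also a lower bound on function evaluations. Statements about finitely many iterates apply equally to runs that later stop.

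We use the abbreviations
$$A_k=-g_k^Ts_k>0,\qquad \nu_k=\frac{g_{k+1}^Ts_k}{g_k^Ts_k}.$$
The Armijo and Wolfe conditions then read
$$c_1A_k\le f_k-f_{k+1},\qquad \nu_k\le c_2, \tag{4}$$
and $s_k^Ty_k=(1-\nu_k)A_k>0$. The matrices $H_k$ stay positive definite and satisfy the secant condition $H_{k+1}y_k=s_k$. Their inverses $B_k$ obey [9, Sect. 6.1]
$$B_{k+1}=\hat B_k+\frac{y_ky_k^T}{s_k^Ty_k},\qquad \hat B_k=B_k-\frac{g_kg_k^T}{g_k^TH_kg_k}. \tag{5}$$
Notice that $0\preceq\hat B_k\preceq B_k$ and $\hat B_ks_k=0$.

## 3 BFGS on a Curved Ridge

Throughout this section, $\ell(x)=b^Tx$ with $b\neq0$, and $q:\mathbb R^n\to\mathbb R$ is a $C^2$ function satisfying
$$q(0)=0,\qquad \nabla q(0)=0,\qquad G\preceq\nabla^2q(x)\preceq\kappa G\quad\text{for all }x,$$
where $G$ is positive semidefinite and $\kappa\ge1$. We measure lengths by the seminorm $|x|=(x^TGx/2)^{1/2}$, so that $|x|^2\le q(x)\le\kappa|x|^2$. For $a>0$, put $K=1+a$ and $\phi=K(q-\ell)$, and consider
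$$f=q+\max\{\ell-q,\,-a(\ell-q)\}=\ell+\max\{\phi,0\}. \tag{6}$$
This function is convex, and zero minimizes it because $f\ge q$. The choice $q=u^2$, $\ell=v$ gives (2).

To interpret (6), suppose that zero minimizes $\ell$ subject to a convex constraint $h\le0$, with Lagrange multiplier $\lambda^*>0$. The penalty function $\ell+\rho\max\{h,0\}$ has the form (6), with $q=\ell+\lambda^*h$ and $K=\rho/\lambda^*$.

We call a point *inner* if $\phi<0$ there, and *outer* if $\phi>0$. The remaining points form the *ridge*. Since $\phi$ is convex and takes negative values, its gradient is nonzero on the ridge, so $f$ is not differentiable there. Every iterate is therefore inner or outer. The gradient of $f$ is $b$ at inner points and $b+\nabla\phi$ at outer points. Since $y_k\ne0$, an inner iterate is always followed by an outer one.

Taylor's theorem gives
$$K|x'-x|^2\le\phi(x')-\phi(x)-\nabla\phi(x)^T(x'-x)\le\kappa K|x'-x|^2. \tag{7}$$
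If $x_k$ is outer and $l\ge k$, then $(\ell+\phi)(x_l)\le f_l\le(\ell+\phi)(x_k)$. Hence
$$K|x_l-x_k|^2\le-g_k^T(x_l-x_k),\qquad\text{and in particular}\quad K|s_k|^2\le A_k. \tag{8}$$
Steps from outer points are thus short when $K$ is large.

### 3.1 Steps from Inner Points

The next result limits how steeply the search direction can point away from the ridge after a return to the inner side. The limit weakens only linearly with the time just spent on the outer side.

**Proposition 3.1** *Consider a BFGS sequence for (6). Suppose that $x_j$ and $x_{e+1}$ are inner, and that the $m=e-j\ge1$ iterates between them are outer. Then*
$$-g_e^Ts_{e+1}\le\frac{5\kappa m}{c_1}A_{e+1}.$$

*Proof* Put $r_i=x_i-x_j$, $E_i=r_i^TB_ir_i$ and $w=\nabla\phi(x_e)$, and define
$$P=-b^Tr_e=f_j-f_e+\phi(x_e),\qquad N=w^Tr_e,\qquad S=P/c_1.$$
By (4) and (7),
$$\sum_{i=j}^{e-1}A_i\le S,\qquad 0<\phi(x_e)\le P,\qquad N\ge-\phi(x_j)+K|r_e|^2. \tag{9}$$

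We first bound $E_e$. For $j<i\le e$, (8) and the Cauchy–Schwarz inequality give $K|x_e-x_i|^2\le(m-1)S$, so
$$K|r_i|^2\le2N+2(m-1)S. \tag{10}$$
We have $y_j=\nabla\phi(x_{j+1})$ and $\phi(x_{j+1})=f_{j+1}-f_j+A_j\le S$. The secant condition and (7) therefore give
$$E_{j+1}=s_j^Ty_j\le\phi(x_{j+1})-\phi(x_j)+\kappa K|r_{j+1}|^2\le S+N+\kappa K|r_{j+1}|^2.$$
For $j<i<e$, we have $y_i=Ms_i$, where $M\preceq\kappa KG$ is the average of $\nabla^2\phi$ over the step. As in [6, Lemma 2], the relation $\hat B_is_i=0$ and (5) yield
$$E_{i+1}=r_i^T\hat B_ir_i+\frac{(y_i^Tr_{i+1})^2}{s_i^Ty_i}\le E_i+r_{i+1}^TMr_{i+1}\le E_i+2\kappa K|r_{i+1}|^2.$$
Summing and using (10), we obtain
$$E_e\le S+N+(2m-1)\kappa\big(2N+2(m-1)S\big)\le4\kappa m(N+mS). \tag{11}$$

Now write $\nu=\nu_e$ and $\gamma=b^TH_{e+1}b$. We have $y_e=-w$ and $b^Ts_e=-\nu A_e$, so the secant condition gives $g_e^TH_{e+1}b=\gamma+\nu A_e$. The ratio to be bounded is therefore
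$$R:=\frac{-g_e^Ts_{e+1}}{A_{e+1}}=1+\frac{\nu A_e}{\gamma}.$$
If $\nu\le0$, then $R\le1$. Assume $\nu>0$. Since $V_e^Tb=b-\frac{\nu}{1-\nu}w$, formula (3) and the Cauchy–Schwarz inequality show that
$$\gamma\ge\frac{(r_e^TV_e^Tb)^2}{E_e}+\frac{\nu^2A_e}{1-\nu}\ge\frac{(P+\nu N)^2}{E_e}+\frac{\nu^2A_e}{1-\nu}. \tag{12}$$
The last term alone gives $R\le1/\nu$, which suffices if $\nu\ge c_1/(2m)$.

Suppose finally that $0<\nu<c_1/(2m)$. The Armijo condition gives
$$c_1A_e\le f_e-f_{e+1}=\phi(x_e)+\nu A_e\le P+\tfrac12c_1A_e,$$
so $A_e\le2P/c_1$. Also $\nu mS\le P/2$. Using (11) and the other term in (12), we deduce
$$R-1\le\frac{\nu A_eE_e}{(P+\nu N)^2}\le\frac{8\kappa m}{c_1}\cdot\frac{P\nu N+P^2/2}{(P+\nu N)^2}\le\frac{4\kappa m}{c_1}.$$
This proves the result. □

We next convert a bound on the direction into a bound on the step.

**Proposition 3.2** *Consider a BFGS sequence for (6) with $x_e$ outer and $x_{e+1}$ inner, and put $Z=-g_e^Ts_{e+1}$.*

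1. *If $Z\le RA_{e+1}$ with $R\ge1$, then $Z\le2R\sqrt{\kappa f_e}\,|s_{e+1}|$.*
2. *If $Z\le D|s_{e+1}|$ with $D\ge0$, then $|s_{e+1}|\le2\sqrt{A_e/K}+D/K$.*

*Proof* Write $s=s_{e+1}$. For all real $t$, we have
$$0\le q(x_e+ts)\le f_e+t\nabla q(x_e)^Ts+\kappa t^2|s|^2,$$
so $-\nabla q(x_e)^Ts\le2\sqrt{\kappa f_e}\,|s|$. In Part 1 we may assume $Z>0$. Since $g_e+ab=K\nabla q(x_e)$, we obtain
$$KZ/R\le Z+aA_{e+1}=-K\nabla q(x_e)^Ts,$$
and Part 1 follows.

For Part 2, put $\delta=\sqrt{A_e/K}\ge|s_e|$. We may assume $|s|>\delta$. Then (8) gives
$$(|s|-\delta)^2\le|s_e+s|^2\le\delta^2+D|s|/K.$$
Cancel $\delta^2$ and divide by $|s|$. □

**Theorem 3.1** *Consider any BFGS sequence for (6) with $x_0$ inner. For every $k\ge1$,*
$$\sum_{i=1}^k|s_i|\le\big(3\sqrt\tau+10\kappa^{3/2}\tau\big)\sqrt{f_1},\qquad\text{where }\tau=\frac{k}{c_1K}.$$

*Proof* A step from an outer point $x_i$ has length at most $\sqrt{A_i/K}$. Each inner point $x_i$ with $i\ge1$ follows a maximal run of $m_i\ge1$ outer points, and the two propositions give
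$$|s_i|\le2\sqrt{A_{i-1}/K}+\frac{10\kappa^{3/2}m_i}{c_1K}\sqrt{f_1}.$$
These runs are disjoint, so the numbers $m_i$ with $i\le k$ sum to at most $k$. Hence
$$\sum_{i=1}^k|s_i|\le3\sum_{i=1}^k\sqrt{A_i/K}+10\kappa^{3/2}\tau\sqrt{f_1}.$$
Since $\sum_{i\ge1}A_i\le f_1/c_1$, the Cauchy–Schwarz inequality completes the proof. □

The argument uses the Wolfe condition only to ensure that $s_k^Ty_k>0$.

**Corollary 3.1** *Under the same assumptions, $|x_k|\ge|x_1|/2$ and $f_k\ge|x_1|^2/4$ whenever*
$$0\le k-1\le\frac{c_1K}{100\kappa^{3/2}}\cdot\frac{|x_1|^2}{f_1}.$$

*Proof* Put $\sigma=|x_1|/\sqrt{f_1}\le1$. The theorem gives $|x_k-x_1|\le(0.3\sigma+0.1\sigma^2)\sqrt{f_1}\le|x_1|/2$. Moreover, $f_k\ge|x_k|^2$. □

### 3.2 Example: A Ball

Let $n\ge2$, let $b$ be a unit vector in the Euclidean norm $\|\cdot\|$, and take $q(x)=\|x\|^2/2$. Then
$$f(x)=b^Tx+\frac K2\max\{\|x-b\|^2-1,\,0\} \tag{13}$$
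is an exact penalty function for minimizing a linear function over the unit ball centered at $b$.

**Corollary 3.2** *Fix $H_0$ and $\delta\in(0,1)$, and choose $x_0$ uniformly from that ball. With probability at least $1-n\delta^{n-1}$, every BFGS sequence for (13) from these data satisfies $f_k\ge\delta^2/8$ for all $k\le c_1K\delta^2/400$.*

*Proof* Almost surely $x_0$ is inner, and the first search line is then parallel to $H_0b$. The points $x_0$ for which this line passes within distance $\delta$ of zero lie in a cylinder of radius $\delta$ and length $2$. If $\Omega$ is the volume of the unit ball in $\mathbb R^{n-1}$, this cylinder has volume $2\Omega\delta^{n-1}$, whereas the ball contains a double cone of volume $2\Omega/n$. For all other $x_0$, we have $|x_1|^2\ge\delta^2/2$ and $f_1\le2$, and Corollary 3.1 applies with $\kappa=1$. □

### 3.3 The Asymptotic Rate

To bound the linear rate, we must apply Corollary 3.1 repeatedly, so we need $f_k$ to remain comparable to $|x_k|^2$. Call an index $j$ an *arrival* if $x_{j-1}$ is inner. Denote the next arrival by $j'$, with $j'=\infty$ if there is none.

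**Proposition 3.3** *Consider an infinite BFGS sequence for (6) with $x_0$ inner. Suppose that $\omega>0$ satisfies*
$$\frac1{c_1K}\le\omega^2\le\frac1{40\kappa},\qquad |x_1|\ge2\omega\sqrt{f_1},$$
*and that*
$$|x_l-x_j|\le\omega\sqrt{f_j}\quad\text{for every arrival }j\text{ and all indices }l\in[j,j']. \tag{14}$$
*Then*
$$\liminf_{k\to\infty}f_k^{1/k}\ge1-\frac{3000\,\kappa^{5/2}}{c_1K}. \tag{15}$$

*Proof* Suppose an arrival $j$ satisfies $|x_j|\ge2\omega\sqrt{f_j}$, as $j=1$ does. Then
$$|x_l-x_j|\le|x_j|/2\qquad(j\le l\le j'). \tag{16}$$
If $j'$ is finite, put $e=j'-2$, so that $x_e$ is outer and $x_{e+1}$ is inner. Convexity gives $f_{e+1}+\phi(x_{e+1})\ge f_e-A_e$, whence $-\phi(x_{e+1})\le A_e\le f_j/c_1$. Consequently,
$$f_{j'}\le f_{e+1}=q(x_{e+1})-\frac{\phi(x_{e+1})}K\le\tfrac94\kappa|x_j|^2+\omega^2f_j\le\tfrac52\kappa|x_j|^2\le10\kappa|x_{j'}|^2.$$
In particular, $|x_{j'}|\ge2\omega\sqrt{f_{j'}}$. By induction, (16) holds at every arrival, and $f_j\le10\kappa|x_j|^2$ at every arrival $j>1$.

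If there are only finitely many arrivals, (16) keeps $f_k$ away from zero, and (15) follows. Otherwise, put $T=c_1K/(1000\kappa^{5/2})$ and take any arrival $j>1$. Corollary 3.1, applied to the sequence starting at $x_{j-1}$, gives $|x_l|\ge|x_j|/2$ for $j\le l\le j+T$. Let $j^*$ be the first arrival exceeding $j+T$. Applying (16) at the arrival preceding $j^*$, we obtain $|x_l|\ge|x_j|/4$ for $j\le l\le j^*$. Repeating from $j^*$ yields
$$|x_k|\ge4^{-1-(k-j)/T}|x_j|\qquad(k\ge j).$$
Hence the lower limit in (15) is at least $16^{-1/T}\ge1-3/T$. □

Lewis and Zhang [3] observed that their iterates eventually cross the ridge at every step, and linked this behavior to the success of the method. The case $m=1$ below covers sequences that cross at every step.

**Corollary 3.3** *Consider an infinite BFGS sequence for (6), with $x_0$ inner, that never has more than $m$ consecutive outer iterates. If*
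$$c_1K\ge640\kappa^3(m+1)\qquad\text{and}\qquad|x_1|^2\ge\frac{64(m+1)}{c_1K}f_1,$$
*then (15) holds.*

*Proof* Put $\tau=(m+1)/(c_1K)$, so that $10\kappa^{3/2}\tau\le\sqrt\tau$. Consecutive arrivals differ by at most $m+1$. Theorem 3.1, applied from $x_{j-1}$, therefore gives (14) with $\omega=4\sqrt\tau$. The other conditions on $\omega$ follow from the assumptions. □

## 4 A Parametrized Example

For function (2), we can remove the restriction on outer runs and show that the resulting bound has the right order. We begin with a recurrence for the search direction in $\mathbb R^2$. Related reductions appear in the two-variable analyses [11] and [3, Prop. 3.1]. We write vectors as pairs $d=(d^u,d^v)$, and iterates as $x_k=(u_k,v_k)$.

**Proposition 4.1** *For any BFGS sequence in $\mathbb R^2$, define $d_k=-H_kg_k/\det H_k$ and $\chi_k=-g_k^Td_k>0$, and let $z_k$ be a rotation of $y_k$ through a right angle. Then*
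$$d_{k+1}=\nu_kd_k-\frac{g_k^Tz_k}{s_k^Ty_k}z_k,\qquad \chi_{k+1}=\nu_k^2\chi_k+\frac{(g_k^Tz_k)^2}{s_k^Ty_k}. \tag{17}$$

*Proof* The adjugate is linear on $2\times2$ matrices, and $d_k=-\operatorname{adj}(B_k)g_k$. Since $\operatorname{adj}(g_kg_k^T)g_k=0$, we have $\operatorname{adj}(\hat B_k)g_k=-d_k$. Since $\hat B_ks_k=0$, the matrix $\operatorname{adj}(\hat B_k)$ is a multiple of $s_ks_k^T$. Hence $\operatorname{adj}(\hat B_k)g_{k+1}=-\nu_kd_k$. The first formula now follows from (5), because $\operatorname{adj}(y_ky_k^T)=z_kz_k^T$ and $z_k^Tg_{k+1}=z_k^Tg_k$. Taking its inner product with $-g_{k+1}$ gives the second. □

Thus the *state* $(x_k,d_k)$ determines the possible continuations of the sequence.

For (2), we have $\kappa=1$, $|x|=|u|$ and $b=(0,1)$, and the outer gradient is $(2Ku,-a)$. For a step between outer points, (17) becomes
$$d_{k+1}=\nu_kd_k+(0,2aK),\qquad\chi_{k+1}=\nu_k^2\chi_k+2a^2K. \tag{18}$$
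For a step between an inner and an outer point, in either order, it becomes
$$d_{k+1}=\nu_kd_k-\frac{2K^2u}{s_k^Ty_k}(1,2u),\qquad\chi_{k+1}=\nu_k^2\chi_k+\frac{4K^2u^2}{s_k^Ty_k}, \tag{19}$$
where $u$ is the abscissa of the outer endpoint.

### 4.1 Long Outer Runs

**Proposition 4.2** *There is a constant $C_0\ge c_1^{-1/2}$, depending only on $c_1$ and $c_2$, such that every BFGS sequence for (2) satisfies (14) with $\omega=C_0/\sqrt K$.*

*Proof* Fix an arrival $j$ and put $\epsilon=\sqrt{f_j/K}$. All implied constants depend only on $c_1$ and $c_2$. For $i\ge j$ we have $A_i=O(K\epsilon^2)$, so by (8) each step from an outer point changes $u$ by $O(\epsilon)$.

Suppose that $x_j,\dots,x_e$ are outer, with $e>j$. For $j\le i<e$, we have
$$2K(s_i^u)^2=(1-\nu_i)A_i,\qquad f_i-f_{i+1}=\tfrac12(1+\nu_i)A_i.$$
Thus $d_i^u\neq0$, and (4) gives $|\nu_i|\le\theta:=\max\{c_2,1-2c_1\}<1$. Define $\xi_i=ad_i^v/(2Kd_i^u)$, the abscissa at which $Ku^2-av$ is least on the search line. Then
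$$|\xi_i-u_i|=\frac{\chi_i}{2K|d_i^u|}=\frac{A_i}{2K|s_i^u|}=\sqrt{\frac{A_i}{2K(1-\nu_i)}}=O(\epsilon). \tag{20}$$
For $j<i<e$, (18) gives
$$\xi_i-\xi_{i-1}=a^2/d_i^u,\qquad|d_i^u|\le\theta|d_{i-1}^u|,\qquad\chi_i\ge2a^2K.$$
If $e-1>j$, summing a geometric series therefore shows that
$$|\xi_{e-1}-\xi_j|\le\frac{a^2}{(1-\theta)|d_{e-1}^u|}\le\frac{|\xi_{e-1}-u_{e-1}|}{1-\theta}=O(\epsilon).$$
With (20), this gives $|u_e-u_j|=O(\epsilon)$, whatever the length of the run.

Now let $x_e$, with $e\ge j$, be the last outer point of the run. It remains to prove $|s_{e+1}^u|=O(\epsilon)$. If $e=j$, this follows from Propositions 3.1 and 3.2. If $\nu_e\le0$, the proof of Proposition 3.1 shows that Proposition 3.2 applies with $R=1$. We may therefore assume $e>j$ and $\nu_e>0$, and by symmetry $u_e\ge0$.

We have $d_e^v=-\nu_e\chi_e<0$. Since $\chi_e=ad_e^v-2Ku_ed_e^u>0$, it follows that
$$u_e>0,\qquad d_e^u<0,\qquad a\nu_e\chi_e<2Ku_e|d_e^u|.$$
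Put $\zeta=2K^2u_e/(s_e^Ty_e)\ge2K^2u_e/A_e$. By (19),
$$|d_{e+1}^u|=\nu_e|d_e^u|+\zeta,\qquad-g_e^Td_{e+1}=\nu_e\chi_e+2u_e\zeta.$$
Hence $-g_e^Ts_{e+1}\le(Q+2u_e)|s_{e+1}^u|$, where
$$Q:=\frac{\nu_e\chi_e}{\nu_e|d_e^u|+\zeta}\le\min\Big\{\frac{\chi_e}{|d_e^u|},\ \frac{A_e|d_e^u|}{aK}\Big\}.$$
If $\chi_e\le4a^2K$, multiplying the two bounds gives $Q^2\le4aA_e=O(K^2\epsilon^2)$. Otherwise, (18) gives $\chi_e\le2\nu_{e-1}^2\chi_{e-1}$ and $d_e^u=\nu_{e-1}d_{e-1}^u$, so
$$Q\le\frac{2\chi_{e-1}}{|d_{e-1}^u|}=O(K\epsilon)$$
by (20). Since also $u_e\le\sqrt{f_j}\le K\epsilon$, Part 2 of Proposition 3.2 gives $|s_{e+1}^u|=O(\epsilon)$. □

### 4.2 A Sequence Attaining the Bound

We next construct a sequence that follows chords of the parabola, each nearly as long as the Armijo condition permits, up to a constant factor. A step across the ridge near the end of each chord turns the direction onto the next one.

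**Proposition 4.3** *Consider function (2) with $c_1\le1/20$ and $c_1a\ge4$, and a positive definite matrix $H$. Suppose that $v_0-u_0^2>f(x_0)/K$, and that the line through $x_0$ parallel to $Hb$ misses zero. Then, for some positive multiple $H_0$ of $H$, there is an infinite BFGS sequence that crosses the ridge at every step and satisfies*
$$f_k\le\Big(1-\frac1{3c_1a}\Big)^{k-3}f_0\qquad\text{for all }k.$$

*Proof* Fix $\mu$ with $c_1<\mu<\min\{c_2,2c_1\}$, and put $\lambda=2(1-\mu)/(1+a\mu)$. Since $\mu<1/10$ and $a\mu\ge4$, we have
$$\frac2{3c_1a}\le\lambda\le\frac25,\qquad K\lambda>12.$$

From an inner state $(x,d)$, consider the formal step $s$ that ends exactly on the ridge, at $(u,u^2)$ with $u\ne0$, and uses the outer gradient $g_+$ there. By (19), the new direction $d_+$ satisfies
$$\frac{b^Td_+}{g_+^Td_+}=\frac{1+\nu\Theta}{1+\nu^2\Theta},\qquad\text{where }\Theta=\frac{\chi\,s^Ty}{4K^2u^2}. \tag{21}$$
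Convexity of $\phi$ gives $s^Ty\ge-\phi(x)$. If $\nu<0$, both conditions (4) hold strictly. In that case every slightly longer step is admissible, and produces an outer state as close as we please to the formal one. We call a formal state a *target* if the ratio (21) equals $\mu$.

For the first formal step, the assumptions give $u\ne0$ and $s^Ty>f_0\ge-b^Ts$, so $\nu<0$. Scaling $H$ leaves this step unchanged, while $\Theta$ takes every positive value. The ratio (21) then takes every value in $(0,1)$, so a suitable scaling makes the first formal state a target. By symmetry, assume its abscissa is positive.

Now consider any target with abscissa $u>0$, and put $L=\lambda u$. Its direction is a positive multiple of $-(1,2u-L)$, and so runs along the chord ending at abscissa $u-L$. Step along this chord to abscissa $u-t$, where $L/2\le t<L$. The new point is inner, with $\phi=-Kt(L-t)$ and $f<u^2$. The step has $\nu=\mu$, decreases $f$ by $\mu$ times the predicted amount, and so satisfies (4) strictly. It also has $s^Ty=KLt$. By (19), the new state satisfies
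$$\chi\ge\frac{4K^2u^2}{KLt},$$
and its direction is a positive multiple of $-(1,\sigma)$ with $2u-L<\sigma<2u$.

The new search line is steeper than the chord. It therefore meets the ridge at abscissas $u'\in(u-L,u-t)$ and $u''>u$, with $\sigma=u'+u''$. Take the formal step to abscissa $u'$, and mark its quantities by primes. Then
$$1-\nu'=\frac{K(u''-u')}{\sigma}>\frac{Kt}{2u}>3,\qquad\Theta'\ge\frac{u^2}{u'^2}\cdot\frac{L-t}L.$$
At $t=L/2$ we get $\nu'\Theta'<-1$, so the ratio (21) is negative. As $t\uparrow L$, the formal step tends to zero while $\chi$ and $\nu'$ stay bounded, so the ratio tends to one. Choose $\bar t\in(L/2,L)$ at which it exceeds $\mu$.

All these quantities depend continuously on $t\in[L/2,\bar t]$ and on the starting state. By compactness and the intermediate value theorem, the given target thus has a neighborhood with the following property. From each outer state in it, some admissible step reaches an inner point with $f<u^2$, from which the formal step has $\nu'<0$ and ends at a target with $0<u'<(1-\lambda/2)u$.

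We build the sequence inductively, overshooting each target by so little that the resulting outer state lies in that target's neighborhood. The first target has $u^2\le f_0$, so $f_{2i+2}\le(1-\lambda/2)^{2i}f_0$ for all $i\ge0$. Since $f_k$ decreases, the result follows. □

Taking $q=\|u\|^2$ with $u\in\mathbb R^{n-1}$, and a block diagonal initial matrix, embeds this sequence in any dimension $n\ge2$. The order $c_1K$ in Corollaries 3.1 and 3.3 therefore cannot be improved in any such dimension.

### 4.3 The Best Possible Rate

**Theorem 4.1** *There is a constant $C$, depending only on $c_1$ and $c_2$, with the following property. Consider function (2) with $a\ge C$, any level $\Lambda>0$, and any positive definite matrix $H$. For all $x_0$ in $\{f\le\Lambda\}$ outside a subset of relative area at most $C/\sqrt a$, the following hold.*

1. *Every infinite BFGS sequence from $x_0$, with $H_0$ a positive multiple of $H$, satisfies*
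$$\liminf_{k\to\infty}f_k^{1/k}\ge1-\frac{3000}{c_1a}.$$
2. *If $c_1\le1/20$, one of these sequences satisfies*
$$\limsup_{k\to\infty}f_k^{1/k}\le1-\frac1{3c_1a}.$$

*Proof* The map $(u,v)\mapsto(\sqrt\Lambda u,\Lambda v)$ multiplies $f$ by $\Lambda$ and preserves relative areas. It also carries BFGS sequences to BFGS sequences, after a corresponding change of initial matrix. We may therefore assume $\Lambda=1$. The level set then lies in $\{|u|\le1,\ u^2-1/a\le v\le1\}$ and has area at least $4/3$.

Take $\omega=C_0/\sqrt K$ from Proposition 4.2, and let $a$ be large enough that $\omega^2\le1/40$ and $c_1a\ge4$. Discard the points with $v_0-u_0^2\le1/K$, which occupy area at most $4/a$. Discard also the points whose line parallel to $Hb$ meets the rectangle
$$\{|u|\le2\omega,\ -1/a\le v\le4\omega^2\}.$$
These lie in a strip of width $O(a^{-1/2})$, so the discarded area has the required size.

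Each remaining point $x_0$ is inner. The next iterate is an outer point of the level set that lies outside the rectangle, so $|u_1|>2\omega\ge2\omega\sqrt{f_1}$. Propositions 4.2 and 3.3 now give Part 1. Since the rectangle contains zero, Proposition 4.3 gives Part 2. □

## 5 Curved Ridges Versus Straight Ridges

We finally return to function (1), to check that the lower bound depends on the bending of the ridge.

**Proposition 5.1** *Consider function (1) with $a\ge2$ and $c_1\le1/4$, and a starting point with $u_0\ne0$ and $v_0>0$. For all sufficiently small $h>0$, there is an infinite BFGS sequence with $H_0=\operatorname{diag}(1,h)$ and $f_k^{1/k}\to0$.*

*Proof* Call a state *vertical* if $v>4u^2>0$ and $d=(0,-2)$. An exact line search between two points of the upper half-plane has $\nu=0$ and decreases $f$ by $A/2$. It is therefore admissible, and by (17) it produces $d=(0,-2)$. For small $h$, the first exact step is of this kind, with $u_1=-h/(4u_0)$ and $v_1=v_0+O(h)$, so it reaches a vertical state.

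We show that three further steps lead from any vertical state to another with arbitrarily small function value. Put $K=1+a$ and $\beta=4Ku^2/v\in(0,K)$, and let $\eta>0$ be small.

First, step to $(u,-\eta)$. This step is admissible, with $\nu=-a$, and (17) gives
$$d=\Big(-\frac{2Ku}{v+\eta},\ 2a\Big).$$

Second, take the step $s=(\eta/a)d$, which ends at height $\eta$. Up to errors $O(\eta^2)$, we have $2us^u=-\beta\eta/a$ and $A=(2a+\beta/a)\eta$, and the decrease in $f$ is $(a-1+\beta/a)\eta$. The decrease thus exceeds $A/4$ for small $\eta$. Furthermore,
$$\nu\to\bar\nu=-\frac{2a-\beta}{2a^2+\beta}<0\qquad\text{as }\eta\downarrow0,$$
so the step is admissible. In (17) we may take $z=(K,-2s^u)$, and then $g^Tz/(s^Ty)=u/\eta+O(1)$. The new direction therefore satisfies
$$\eta d^u\to-Ku,\qquad d^v\to2a\bar\nu-\beta/a\in(-2,0).$$

Third, minimize $u^2+v$ along this direction. The minimizer has abscissa $-d^v/(2d^u)$, which is nonzero and $O(\eta)$. The step is thus $(\eta/K+o(\eta))d$. Since $K\ge3$, it ends at a height between $\eta/4$ and $\eta$. It is therefore an exact line search within the upper half-plane, and for small $\eta$ it reaches a vertical state with $f\le2\eta$.

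Choosing $\eta\le e^{-i^2}$ in the $i$th round proves the result. □

The upper half-plane contains a fraction $a/(1+a)$ of each level set of (1). For small $h$, Proposition 5.1 therefore covers more than half of that set, so Part 1 of Theorem 4.1 is false for the straight ridge.

## 6 Conclusions

For the penalty functions (6), the slope ratio $a$ proposed in [3] limits the speed of BFGS from strictly feasible starts in every dimension, through the product $c_1a$. For the bent example (2), with small $c_1$ and large $a$, this product gives the order of the least possible number of iterations per digit from most starting points. No refinement of the line search removes this cost while the Armijo condition is retained with the same parameter.

Our constants are not optimized, and the bounds are informative only when $c_1a$ is large. In particular, they do not conflict with the experiments in [3], where $c_1=0$. The upper bounds use specially chosen steps, and we do not claim them for the bisection line search. Two questions remain open here: whether the asymptotic bound holds in three or more variables without a restriction on outer runs, and whether Theorem 3.1 extends to nonlinear objectives.
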